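# Protecting Every Subgroup Without Noise: The Power and Limits of Record Suppression

Claude

*Autonomous unpublished manuscript*

## Abstract

A release that carries little information about its input is safe for the average respondent, yet it can expose a small subgroup completely. Removing the exposed records is the obvious remedy, and it is known to backfire: other records become exposed in their place, and the choice of what to remove can itself leak.

We prove that a sound way of removing records exists. Let $\mathcal A$ be any release algorithm, over any data universe, whose report reveals at most $B$ nats about which $t$ records were removed from a known dataset. Then some randomized rule removes $t$ records, runs $\mathcal A$ unchanged on the rest, and yields reports within squared Hellinger distance $B/t$ on *every* pair of neighboring datasets. This is optimal up to a constant factor. It covers exact tabulations, sample compression schemes and empirical risk minimizers for VC classes. Consequently, these releases can be made to enforce demographic coherence for subgroups as small as sampling error permits, and we determine how many records must be removed for this. We also show that coherence on large groups does not suffice for such a conversion. There are curators with arbitrarily good coherence on each large subgroup for which every rule, even one that removes 99% of the records, leaves some subgroup exposed.

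## 1 Introduction

Privacy risk is not shared evenly. Bun, Carmosino, Jain, Kaptchuk and Sivakumar [1] designed *demographic coherence* with this in mind. A dataset is split at random into halves, a curator publishes a report on one half, and an arbitrary learner turns the report into a predictor. The curator enforces coherence if, within each subgroup of interest, the predictions are distributed similarly on the two halves. In their experiment on survey records, the Wasserstein distance between the two distributions is below $0.08$ on the whole sample. Among respondents with a cognitive disability it is $1.56$, out of a possible $2$.

Their general sufficient condition is an information bound. A curator with max-information $\zeta$ enforces coherence at level $\alpha$ on subgroups with more than about $\zeta/\alpha^2$ members. A smaller subgroup gets no guarantee and may absorb all of the leakage. They ask which other methods can enforce coherence.

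To see the difficulty, consider a curator who must publish ten representative records, such as ten medoids. The report is short, so large groups are safe, but the same few people may be chosen whenever they are present. Differential privacy with negligible $\delta$ cannot produce a report made of real records. Uniform subsampling protects everyone, but guaranteeing a risk of 5% that way means discarding 95% of the data. The curator would prefer to discard a few well-chosen records.

**Two obstacles to suppression.** First, removing the exposed records exposes others, which is known as the privacy onion effect [2]. Second, one person's presence can change which *other* records are removed, so the report can reveal that person even when their own record is dropped (see also [3]). Both obstacles have been overcome for particular estimators. We ask whether they can be overcome in general: *when can protection on average be converted into protection for everyone?*

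### 1.1 Our Contributions

– **Bounded information can be spread evenly over individuals.** We define the *local capacity* of an algorithm as the most information its report can carry about which $t$ records were removed from a known dataset. If this is at most $B$, then suppressing $t$ records limits each individual's leakage to $B/t$, even against an adversary who knows all other records (Theorem 5.1). The published report is an unaltered output of the original algorithm. The bound does not depend on the size of the universe or of the report space.

– **Suppression enforces coherence for small subgroups, at an optimal cost.** Suppressing $O(|\mathcal C|B/(\alpha^2\beta))$ records enforces $(\alpha,\beta)$-coherence on a collection $\mathcal C$ of subgroups, with size constraint $O(\ln(2|\mathcal C|/\beta)/\alpha^2)$ (Theorem 6.1). The rule need not know the subgroups. Among rules that do not know them, this budget is optimal up to a constant factor (Theorem 6.3).

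– **Aggregate coherence cannot be spread in the same way.** Some curators are arbitrarily coherent on each large subgroup and stay accurate when most of their input is removed, yet every curator with comparable accuracy exposes a smaller subgroup (Theorem 7.1).

The positive results have two limitations. The rule comes from a minimax argument, and we do not know how to compute it efficiently. Also, an individual can be fully exposed with probability of order $B/t$. Some such probability is unavoidable when the report consists of real records.

## 2 Overview of Technical Results

**Suppression makes low-capacity releases stable.**

**Theorem 1** (Informal version of Theorem 5.1). *Every algorithm with local capacity $B$ has a rule for suppressing $t$ records under which neighboring datasets give reports at squared Hellinger distance at most $B/t$.*

The proof never identifies the exposed records. By the minimax theorem, it is enough to protect a pair of neighbors drawn from a known distribution. That distribution defines a reversible random walk on datasets. In $t$ steps the walk changes at most $t$ records, so the unchanged records form a legal input for every dataset it visits.

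The rule imagines a walk passing through the actual dataset and suppresses the records that the walk changes. The report reveals at most $B$ nats about the $t$ steps, hence $B/t$ about a typical step. This makes the report distributions at the two ends of a step close.

**Stability gives coherence at every scale.**

**Theorem 2** (Informal version of Theorems 6.1 and 6.3). *After suppression, a subgroup of size $g$ is $\alpha$-incoherent with probability $O(B/(\alpha^2t)+e^{-\Omega(\alpha^2g)})$. The first term cannot be improved.*

Stability bounds the information about how the subgroup was split by $O(gB/t)$, which shrinks with the subgroup. A change of measure then reduces the problem to a fixed predictor.

**Coherence on large groups is not enough.**

**Theorem 3** (Informal version of Theorem 7.1). *There are curators with arbitrarily good aggregate coherence such that every rule keeping a constant fraction of the records leaves constant incoherence on some subgroup.*

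Here the task is to locate the endpoint of a path in a graph of large girth, and each record holds part of the path's description. On a random half of any dataset, the answer has low entropy. But the endpoint can be moved in three directions by changing a constant number of records. In a tree-like graph, no localized distribution can follow such moves slowly.

## 3 Related Work

**Unequal risk and outlier removal.** Membership inference risk concentrates on particular records and subgroups [4, 5]. Carlini et al. [2] found experimentally that removing those records exposes new ones. Miranda-Pascual et al. [3] study how suppression degrades the guarantees of private mechanisms, and Asiaee et al. [6] down-weight outliers inside a private mechanism. Stable outlier filters are known for specific aggregation and estimation problems [7, 8], where noise is added afterwards. We know of no earlier suppression guarantee for arbitrary low-information releases.

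**Information and stability.** Short descriptions, max-information and sample compression give generalization under post-processing [9, 10], and conditional mutual information gives a common analysis of them [11]. These are aggregate guarantees. Stability is known to bound information [12], and Lemma 6.2 follows the change-of-measure arguments of [1, 11, 12]. Theorem 5.1 goes in the reverse direction, from an information bound to worst-case stability. Average sensitivity is studied for graph algorithms in [13]. Blanc, Pires and Pitassi [14] derive differential privacy from axioms that include strong composition, at a polynomial cost in samples.

**Generic conversions.** The exponential mechanism [15] makes robust estimators private, at a cost governed by the size or dimension of the output space [16, 17]. Methods that examine only subsets of the input are known for real-valued functions [18, 19]. They return a value between values of the function on large subsets. Dagan and Feldman [20] build stable learners for VC classes from subsampling and the exponential mechanism. Our theorem needs no order, metric or loss function on reports.

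**Sources of our techniques.** Reversible Markov chains appear as dual objects in Ball's Lipschitz extension theorem [21]. Bounding the effect of one step by an increment of information is the entropy method for random walks [22]. Ozawa [23] obtains stable random maps from low-multiplicity covers that contain every large *ball*. In our setting only every *path* is covered.

Section 7 uses the fact that graphs of large girth admit no such stable maps [24], together with the $\mathbb F_2$-homology covers of [25]. Its task is a version of the search problem for Tseitin formulas.

## 4 Formal Definitions

**Notation.**

- Datasets are multisets from a universe $\mathcal X$, so all algorithms are order-invariant. We write $n=2m$. Two datasets of size $m$ are *neighbors* if they share at least $m-1$ records.
- Mutual information $I$, entropy $\mathrm{Ent}$ and divergence $\mathrm{KL}$ are in nats.
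- For distributions $P,Q$ with densities $p,q$, let $\mathrm{BC}(P,Q)=\int\sqrt{pq}$. This function is jointly concave.
- The squared Hellinger distance is $\mathrm H^2=1-\mathrm{BC}=\frac12\int(\sqrt p-\sqrt q)^2$. Total variation distance satisfies $\mathrm{TV}\le\sqrt2\,\mathrm H$.

We use Hoeffding's inequality, which also holds for sampling without replacement [26]: the mean of $k$ sampled bits falls $u$ or more below its expectation with probability at most $e^{-2ku^2}$.

### 4.1 Coherence Enforcing Algorithms

Split a dataset $X$ of size $n$ uniformly into halves $X_a,X_b$. A curator $\mathcal M$ produces a report $Y=\mathcal M(X_a)$, and a learner maps $Y$ to a predictor $h:\mathcal X\to[-1,1]$. For a subgroup $C\subseteq\mathcal X$, let $W_C$ be the Wasserstein-1 distance between the empirical distributions of $h$ on $X_a\cap C$ and on $X_b\cap C$. Set $W_C=2$ if either is empty.

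**Definition 4.1** ([1]). $\mathcal M$ *enforces $(\alpha,\beta)$-coherence* for a collection $\mathcal C$ with size constraint $\gamma$ if, for every $X$ and every learner,
$$\Pr\big[\,W_C>\alpha\text{ for some }C\in\mathcal C\text{ with }|X\cap C|\ge\gamma\,\big]\le\beta .$$

The definition in [1] also has a *lens* that hides some features from $h$. A predictor composed with a lens is again a predictor, so our guarantees hold for every lens. Our lower bounds use the lens that hides nothing.

### 4.2 Suppression Rules and Local Capacity

Fix $1\le t\le m$. For a dataset $S$ of size $m$, let $\mathcal K(S)$ be the set of its sub-multisets of size $m-t$.

**Definition 4.2.** A *suppression rule with budget $t$* assigns to each $S$ of size $m$ a distribution $\mathcal R(S)$ on $\mathcal K(S)$. The curator $\mathcal A\circ\mathcal R$ draws $K\sim\mathcal R(S)$, keeps $K$ secret, and publishes $\mathcal A(K)$.

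**Definition 4.3.** The *local capacity* of $\mathcal A$ is
$$\mathrm{cap}_t(\mathcal A)=\sup_{|S|=m}\ \sup_{K}\ I\big(K;\mathcal A(K)\big),$$
where $K$ ranges over all random elements of $\mathcal K(S)$.

Because $S$ is fixed, a report that prints a record is charged only for identifying it within $S$. For any distribution $Q$ we have the standard bound
$$I(K;\mathcal A(K))\le\max_{K'\in\mathcal K(S)}\mathrm{KL}(\mathcal A(K')\,\|\,Q).\tag{1}$$

**Proposition 4.4.** *The local capacity is at most:*

1. *$k\ln(t+1)$, for $k$ exact counts;*
2. *$k\ln(em/k)+s\ln2$, if the report is computed from a sub-multiset of at most $k\le m$ input records and $s$ further bits, however these are selected;*
3. *$d\ln(em/d)$, for the first empirical risk minimizer, under a fixed well-ordering, in a class of VC dimension $d\le m$;*
4. *$\zeta$, if $\mathcal A$ has pure max-information at most $\zeta$ when its $m-t$ inputs are sampled without replacement from any dataset of size $n$.*

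*Bounds on local capacity add under adaptive composition.*

*Proof.* In items 1 and 2, given $S$, the counts or the selected records and bits take at most $e^B$ values, where $B$ is the stated bound. In item 3, as in [11], the output is the first hypothesis with its labeling of $S$. Sauer's lemma bounds the number of labelings. For item 4, extend $S$ to size $n$ and let $Q$ be the law of the report on a uniform sample. Then $\mathcal A(K)\le e^\zeta Q$ for all $K\in\mathcal K(S)$, and (1) applies.

Composition follows from the chain rule, since $K$ is still a random element of $\mathcal K(S)$ after conditioning on earlier reports. ∎

## 5 Suppression Makes Bounded-Capacity Algorithms Stable

Our main result is the following.

**Theorem 5.1.** *Let $\mathcal X$ be any universe, let $1\le t\le m$, and suppose $\mathrm{cap}_t(\mathcal A)\le B$. There is a suppression rule $\mathcal R$ with budget $t$ such that $\mathcal M=\mathcal A\circ\mathcal R$ satisfies*
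$$\mathrm{BC}\big(\mathcal M(S),\mathcal M(S')\big)\ge e^{-B/t}\qquad\text{for all neighbors }S,S'.$$
*In particular, $\mathrm H^2(\mathcal M(S),\mathcal M(S'))\le B/t$.*

We first protect a random pair of neighbors, and then remove the randomness by duality.

**Lemma 5.2.** *Suppose $\mathrm{cap}_t(\mathcal A)\le B$. For every finitely supported distribution $\nu$ on pairs of neighbors, there is a rule $\mathcal R$ with budget $t$ such that $\mathcal M=\mathcal A\circ\mathcal R$ satisfies*
$$\mathbb E_{(S,S')\sim\nu}\,\mathrm{BC}\big(\mathcal M(S),\mathcal M(S')\big)\ge e^{-B/t}.$$

### 5.1 Protecting a Random Pair of Neighbors

*Proof of Lemma 5.2.* Since $\mathrm{BC}$ is symmetric, we may assume $\nu(S,S')=\nu(S',S)$. Let $\pi$ be the marginal of $\nu$. Let $S_0,\dots,S_t$ be the Markov chain with $S_0\sim\pi$ and transition probabilities $\nu(S,S')/\pi(S)$. It is stationary and reversible, and each pair $(S_{\tau-1},S_\tau)$ has law $\nu$.

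Each step removes at most one record, so the multiset $S_0\cap\dots\cap S_t$ has at least $m-t$ records. Let $K$ be a sub-multiset of it of size $m-t$, chosen as a fixed function of the intersection. Then $K\in\mathcal K(S_\tau)$ for every $\tau$. Let $Y=\mathcal A(K)$, and define
$$\mu^\tau_S=\mathrm{Law}(Y\mid S_\tau=S),\qquad \eta^\tau_{S,S'}=\mathrm{Law}(Y\mid S_{\tau-1}=S,\ S_\tau=S').$$

For $S$ in the support of $\pi$, define the rule by
$$\mathcal R(S)=\frac1t\sum_{\tau=0}^{t-1}\mathrm{Law}(K\mid S_\tau=S).$$
Elsewhere define it arbitrarily. Reversing the walk preserves both its law and $K$, so $\mu^0_S=\mu^t_S$. Therefore
$$\mathcal M(S)=\frac1t\sum_{\tau=1}^{t}\mu^{\tau-1}_S=\frac1t\sum_{\tau=1}^{t}\mu^{\tau}_S.\tag{2}$$
We use two claims.

**Claim 5.3.** *With expectations over $(S,S')\sim\nu$,*
$$\sum_{\tau=1}^t\mathbb E\,\mathrm{KL}\big(\eta^\tau_{S,S'}\,\|\,\mu_S^{\tau-1}\big)\le B\qquad\text{and}\qquad\sum_{\tau=1}^t\mathbb E\,\mathrm{KL}\big(\eta^\tau_{S,S'}\,\|\,\mu_{S'}^{\tau}\big)\le B .$$

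**Claim 5.4.** *For all distributions $P,Q,\eta$,*
$$\mathrm{BC}(P,Q)\ge\exp\big(-\tfrac12\mathrm{KL}(\eta\|P)-\tfrac12\mathrm{KL}(\eta\|Q)\big).$$

Use the first expression in (2) for $S$ and the second for $S'$. Joint concavity gives
$$\mathbb E\,\mathrm{BC}(\mathcal M(S),\mathcal M(S'))\ge\frac1t\sum_{\tau=1}^t\mathbb E\,\mathrm{BC}\big(\mu_S^{\tau-1},\mu_{S'}^\tau\big).$$
Apply Claim 5.4 with $\eta=\eta^\tau_{S,S'}$, then Jensen's inequality, then Claim 5.3. The right side is at least
$$\exp\Big(-\frac1{2t}\sum_{\tau=1}^t\mathbb E\Big[\mathrm{KL}(\eta^\tau_{S,S'}\|\mu_S^{\tau-1})+\mathrm{KL}(\eta^\tau_{S,S'}\|\mu_{S'}^{\tau})\Big]\Big)\ge e^{-B/t}.$$
It remains to prove the claims.

*Proof of Claim 5.3.* The $\tau$th term of the first sum equals $I(S_\tau;Y\mid S_{\tau-1})$. By the Markov property, and because conditioning does not increase entropy,
$$\begin{aligned}
I(S_\tau;Y\mid S_{\tau-1})&=\mathrm{Ent}(S_\tau\mid S_0,\dots,S_{\tau-1})-\mathrm{Ent}(S_\tau\mid Y,S_{\tau-1})\\
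&\le I(S_\tau;Y\mid S_0,\dots,S_{\tau-1}).
\end{aligned}$$
By the chain rule, the sum is at most $I(S_1,\dots,S_t;Y\mid S_0)$. This equals $I(K;Y\mid S_0)$, since $Y$ depends on the walk only through $K$. Given $S_0=S$, the variable $K$ is a random element of $\mathcal K(S)$, so $I(K;Y\mid S_0)\le B$.

The second sum is $\sum_\tau I(S_{\tau-1};Y\mid S_\tau)$. The same argument applies to the reversed walk. ∎

*Proof of Claim 5.4.* Assume both divergences are finite, and write $\eta$ also for its density. By Jensen's inequality,
$$\int\sqrt{pq}\ \ge\ \mathbb E_\eta\frac{\sqrt{pq}}{\eta}\ \ge\ \exp\Big(\mathbb E_\eta\ln\frac{\sqrt{pq}}{\eta}\Big).\qquad∎$$

This completes the proof of Lemma 5.2. ∎

### 5.2 Protecting Every Pair of Neighbors

*Proof of Theorem 5.1.* The rules form a product of finite-dimensional simplices, which is compact by Tychonoff's theorem. For neighbors $S,S'$, let
$$f_{S,S'}(\mathcal R)=\mathrm{BC}\big((\mathcal A\circ\mathcal R)(S),(\mathcal A\circ\mathcal R)(S')\big).$$
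This function depends on finitely many coordinates of $\mathcal R$. It is concave, because the report distribution is linear in $\mathcal R$. It is continuous by dominated convergence.

Let $\mathcal E$ be a finite set of pairs of neighbors. The minimax theorem for continuous concave–convex functions on compact convex sets [27], together with Lemma 5.2, gives
$$\max_{\mathcal R}\min_{(S,S')\in\mathcal E}f_{S,S'}(\mathcal R)=\min_{\nu\text{ on }\mathcal E}\ \max_{\mathcal R}\ \mathbb E_\nu f_{S,S'}(\mathcal R)\ge e^{-B/t}.$$
So any finitely many of the closed sets $\{\mathcal R:f_{S,S'}(\mathcal R)\ge e^{-B/t}\}$ have a common point. By compactness, all of them do. ∎

### 5.3 Consequences and Optimality

**Corollary 5.5.** *The curator $\mathcal M$ of Theorem 5.1 has the following properties.*

1. *Neighbors satisfy $\mathrm{TV}(\mathcal M(S),\mathcal M(S'))\le\sqrt{2B/t}$.*
2. *For every $\varepsilon>0$, it is $\big(\varepsilon,\frac{2B}{(1-e^{-\varepsilon})t}\big)$-differentially private.*
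3. *An adaptive sequence of such curators, with parameters $(B_j,t_j)$, satisfies $\mathrm{BC}\ge\exp(-\sum_jB_j/t_j)$ on neighbors.*
4. *If $\mathcal A$ minimizes an average of $[0,1]$-valued losses over a fixed set, then $\mathcal M(S)$ always has excess loss at most $t/m$ on $S$.*

*Proof.* Item 1 follows from $\mathrm{TV}\le\sqrt2\,\mathrm H$. For item 2, Cauchy–Schwarz gives
$$p\le e^\varepsilon q+\frac{(\sqrt p-\sqrt q)^2}{1-e^{-\varepsilon}},$$
which we integrate over an event. For item 3, the joint densities factor, and we integrate out the reports from last to first. For item 4, the report is optimal on the kept records. The suppressed records change the difference between any two total losses by at most $t$. ∎

**Proposition 5.6.** *Let $t\le m/2$ and $0<B\le t/4$. Some $\mathcal A$ with $\mathrm{cap}_t(\mathcal A)\le B$ has, under every rule with budget $t$, a pair of neighbors whose reports satisfy $\mathrm H^2\ge B/(32t)$.*

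*Proof.* Let $\mathcal X=[m+1]$ and $\varepsilon=\sqrt{B/t}\le1/2$. On input $K$, output independent signs $(Y_x)_{x\in\mathcal X}$ with means $\varepsilon\,\mathbf 1[x\in K]$. By (1) with $Q=\mathcal A(S)$, the capacity is at most $-\frac t2\ln(1-\varepsilon^2)\le B$.

On $S=[m]$, some record $x$ is kept with probability at least $1/2$, so $\mathbb EY_x\ge\varepsilon/2$. If $x$ is replaced by $m+1$, then $\mathbb EY_x=0$. Hence $\mathrm{TV}\ge\varepsilon/4$ and $\mathrm H^2\ge\varepsilon^2/32$. ∎

## 6 Suppression Enforces Wasserstein Demographic Coherence

**Theorem 6.1.** *Let $\mathcal M$ be the curator of Theorem 5.1. For every dataset $X$ of size $n$, every learner, every $\alpha\in(0,2]$, and every subgroup with $|X\cap C|=g\ge1$,*
$$\Pr[W_C>\alpha]\le\frac{240B}{\alpha^2t}+4e^{-\alpha^2g/120}.$$
*Hence, if $t\ge480NB/(\alpha^2\beta)$, then $\mathcal M$ enforces $(\alpha,\beta)$-coherence for every collection of $N$ subgroups, with size constraint $\gamma=120\ln(8N/\beta)/\alpha^2$.*

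### 6.1 From Information to Coherence

Generate the split by drawing a uniform perfect matching of $[n]$, and then using an independent fair sign to send one member of each pair to $X_a$. Let $s$ be the vector of signs of the pairs that meet $C$. It has at most $g$ entries. Let $Z$ consist of the matching and all other signs.

**Lemma 6.2.** *For every curator, with report $Y$, and every learner,*
$$\Pr[W_C>\alpha]\le\frac{120\,I(s;Y\mid Z)}{\alpha^2g}+4e^{-\alpha^2g/120}.$$

*Proof.* First fix $Z$ and a predictor $h$. Let $\sigma_i=1$ if record $i$ lies in $X_a$, and $\sigma_i=-1$ otherwise. Sums over $i$ run over the $g$ records in $C$. Let $g_a,g_b$ count these records in the two halves. Let $F_a,F_b,F$ be the cumulative distribution functions of $h$ on $X_a\cap C$, $X_b\cap C$ and $X\cap C$. Put
$$T(u)=\sum_i\sigma_i\big(\mathbf 1[h(x_i)\le u]-F(u)\big),\qquad V=\frac12\int_{-1}^1|T(u)|\,du .$$
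When $g_a,g_b>0$, we have $T=\frac{2g_ag_b}{g}(F_a-F_b)$. Since $W_C=\int_{-1}^1|F_a-F_b|$, it follows that $V=\frac{g_ag_b}{g}W_C$.

Grouped by pairs, $T(u)$ is a sum of at most $g$ independent signs with coefficients in $[-1,1]$. So $\mathbb Ee^{\lambda|T(u)|}\le2e^{\lambda^2g/2}$ for all $\lambda>0$. Jensen's inequality gives the same bound for $V$, and therefore $\Pr[V>v]\le2e^{-v^2/(2g)}$.

Similarly, $|g_a-g_b|\le g/2$ except with probability $2e^{-g/8}$. In that case $g_ag_b\ge3g^2/16$. Thus, for fixed $h$,
$$\Pr_s[W_C>\alpha]\le2e^{-9\alpha^2g/512}+2e^{-g/8}\le4e^{-2\lambda},\qquad\text{where }\lambda=\frac{\alpha^2g}{120}.$$

Now let $h$ depend on $Y$. We use the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$. Given $Z$, let $P$ be the joint law of $(s,h)$, let $Q$ be the product of its marginals, and let $f=\lambda\mathbf 1[W_C>\alpha]$. Averaging over $Z$ and using data processing gives
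$$\lambda\Pr[W_C>\alpha]\le I(s;Y\mid Z)+4e^{-\lambda}.$$
This proves the lemma when $\lambda\ge1$. When $\lambda<1$, the claimed bound exceeds $1$. ∎

*Proof of Theorem 6.1.* The signs are independent, so
$$I(s;Y\mid Z)\le\sum_jI(s_j;Y\mid Z,s_{-j}).$$
Given $Z$ and $s_{-j}$, the sign $s_j$ selects one of two neighboring datasets. Let $p,q$ be their report densities. Bounding $\mathrm{KL}$ by $\chi^2$, the information about $s_j$ is at most
$$\frac12\int\frac{(p-q)^2}{p+q}\le\int(\sqrt p-\sqrt q)^2\le\frac{2B}t .$$
Hence $I(s;Y\mid Z)\le2gB/t$. Apply Lemma 6.2, and take a union bound for the second statement. ∎

### 6.2 The Suppression Budget Is Optimal

The linear dependence on $N/\beta$ in Theorem 6.1 is necessary.

**Theorem 6.3.** *Let $0<\alpha\le1/16$ and $B\ge2^{15}\ln(t+2)$, and let $n\ge8t+B/\alpha^2$ be even. There are a dataset, a learner, and an algorithm $\mathcal A$ with $\mathrm{cap}_t(\mathcal A)\le B$ for which the following holds. For every rule with budget $t$ and every $N\ge1$, there is a collection $\mathcal C$ of at most $N$ subgroups, each of size at least $B/(1024\alpha^2)$, such that*
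$$\Pr[W_C>\alpha\text{ for some }C\in\mathcal C]\ge\min\Big\{\frac18,\ \frac{NB}{2^{17}\alpha^2t}\Big\}.$$

*Proof.* Put $\varepsilon=16\alpha$, $k=\lfloor B/(2\varepsilon^2)\rfloor$ and $\ell=\lfloor8t/k\rfloor+1$. Then
$$k\ge\frac{B}{1024\alpha^2}\ge\frac B4,\qquad k\alpha^2\ge32,\qquad\ell\le t+1,\qquad 8t<\ell k\le n.$$
Let $X=\mathcal X=[n]$, and fix disjoint subgroups $C_1,\dots,C_\ell$ of size $k$.

On input $K$, the algorithm finds the first index $J$ such that at least $k/8$ elements of $C_J$ occur in $K$. It outputs $J$ and independent signs $(Y_x)_{x\in C_J}$ with means $\varepsilon\mathbf 1[x\in K]$. If there is no such index, it outputs $\bot$. In (1), let $Q$ choose uniformly among the $\ell+1$ options and then draw uniform signs. This bounds the capacity by $\ln(\ell+1)+k\varepsilon^2\le B$. The learner predicts $Y_x$ on $C_J$ and $0$ elsewhere.

With probability at least $1/2$, the half $X_a$ contains at least $\ell k/2$ members of $\bigcup_jC_j$. More than $\ell k/8$ of these survive suppression, so $J$ exists. By Hoeffding's inequality, every $C_j$ has at least $k/8$ members in $X_b$, except with probability $\ell e^{-9k/32}\le1/4$. Let $E$ be the event that both of these hold, so $\Pr[E]\ge1/4$.

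Condition on a split in $E$ and on $K$. The mean prediction on $X_a\cap C_J$ minus that on $X_b\cap C_J$ has expectation at least $\varepsilon/8=2\alpha$. Its variance is at most $16/k\le\alpha^2/2$. This difference is a lower bound on $W_{C_J}$, so Chebyshev's inequality gives $W_{C_J}>\alpha$ with probability at least $1/2$.

Let $\mathcal C$ consist of the $\min\{N,\ell\}$ subgroups with the largest values of $\Pr[E,\ J=j]$. The failure probability is at least $\frac18\min\{1,N/\ell\}$. Finally, either $\ell=1$ or $\ell\le16t/k\le2^{14}\alpha^2t/B$. ∎

### 6.3 Using Our Theorems to Set the Budget

Return to the curator who publishes ten representative records, now from $m=5\times10^6$ respondents. Proposition 4.4 gives $B<142$, whatever the selection criterion and however many attributes a record has.

Suppressing 2% of the records gives $t=10^5$. By Corollary 5.5, no adversary can then distinguish neighboring datasets with advantage above $0.054$. Obtaining this guarantee from uniform subsampling means discarding more than 94% of the records.

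The suppressed records are not a random sample. The curator should therefore choose $t$ so that the analysis tolerates the removal of *any* $t$ records.

## 7 Aggregate Coherence Does Not Extend to Every Subgroup

Local capacity considers every distribution over removed records, whereas the coherence experiment considers only a uniform split. We now show that this difference is essential.

**Theorem 7.1.** *For every $\theta\in(0,1)$ there is $c=\Omega(\theta^2)$ with the following property. For every $\alpha\in(0,1)$ there is an even $d$ such that, for all large multiples $n$ of $d$, some deterministic algorithm $\mathcal A$, defined on datasets of all sizes, satisfies:*

1. *For every subgroup $C$, it enforces $(\alpha,\alpha)$-coherence for $\{C\}$ with size constraint $\alpha n$.*
2. *For every rule $\mathcal R$ that keeps at least $\theta m$ records, there is a subgroup $C$ such that $\mathcal A\circ\mathcal R$ does not enforce $(c,c)$-coherence for $\{C\}$ with size constraint $n/d$.*

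The constant $c$ does not depend on $\alpha$. Lemma 7.4 proves item 2 for every comparably accurate curator, including those that add noise.

Set $\xi=1/\lceil64/\theta\rceil$, $r=8/\xi$ and $a=\theta/4$. Choose $d$ to be a multiple of $2/\xi$ so large that
$$d\ge\frac{12r}{a},\qquad e^{-\xi d}\le\frac1d,\qquad\frac{120(3\ln d+10)}d\le\frac{\alpha^4}2.\tag{3}$$
Write $q=\xi d$ and $n=bd$.

### 7.1 The Curator

For every $k\ge3$ there is a 3-regular graph of girth at least $k$ on at most $2^{k+1}$ vertices [28]. Fix a 3-regular graph $G=(V,E)$ with girth at least $5d$ and $|V|\le2^{6d}$.

We give each edge $e$ a set $\Lambda(e)\subseteq[d]$ of $r$ labels. For $J\subseteq[d]$, let $G_J$ be the spanning subgraph whose edges have no label in $J$.

**Lemma 7.2.** *The labels can be chosen so that every component of $G_J$ has at most $d$ vertices whenever $|J|\ge q$.*

*Proof.* Choose the label sets independently and uniformly. A larger component contains a tree with $d$ edges. Each such tree is traced by a walk of length $2d$, so there are at most $|V|9^d$ of them. A given tree lies in a given $G_J$ with probability at most $(1-\xi)^{rd}\le e^{-8d}$. The union bound over trees and sets $J$ is $(2^6\cdot9\cdot2\cdot e^{-8})^d<1$. ∎

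Fix $v_0\in V$. For $z\in\mathbb F_2^E$, let $\partial z\in\mathbb F_2^V$ record the parity of the degree of each vertex in the edge set $z$. Call $z$ a *state* if $\partial z=\mathbf 1_{v_0}+\mathbf 1_v$ for some vertex $v$. This vertex is unique, and we call it the *endpoint* $v(z)$.

Let $E_j=\{e:j\in\Lambda(e)\}$. The record of $z$ in *slot* $j$ is $(j,z|_{E_j})$. Each slot also has a *blank* record $(j,*)$. We will use the following fact:
$$\text{if }z,z'\text{ have the same records in all slots of }J,\text{ then }v(z),v(z')\text{ are connected in }G_J.\tag{4}$$
Indeed, $z+z'$ is supported on $G_J$ and has boundary $\mathbf 1_{v(z)}+\mathbf 1_{v(z')}$. Each component of $G_J$ contains an even number of its odd-degree vertices.

The universe consists of all these records, each tagged with a block number $i\in[b]$. On input $K$, the algorithm $\mathcal A$ computes one answer $Y_i$ for each block:

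- Discard the blanks of block $i$.
- Suppose the remaining records are those of some state $z$ in a set $J$ of at least $8q$ slots, each appearing once. Then $Y_i$ is the first vertex, in a fixed order, of the component of $v(z)$ in $G_J$.
- Otherwise $Y_i=\bot$.

By (4), the answer does not depend on the choice of $z$. By Lemma 7.2, it lies within distance $d$ of $v(z)$.

### 7.2 The Curator Is Coherent on Large Subgroups

**Lemma 7.3.** *For every dataset $X$ of size $n$ and every block $i$, the answer on a uniform half satisfies $\mathrm{Ent}(Y_i)\le3\ln d+10$.*

*Proof.* We may assume that some split gives $Y_i\ne\bot$. Fix one such split, with slot set $J_1$, state $z_1$ and endpoint $v_1$. It identifies $|J_1|\ge8q$ positions of $X$, one for each slot in $J_1$.

In a fresh uniform split, let $J'\subseteq J_1$ be the slots whose positions fall in $X_a$. Write $\mathrm{comp}(T)$ for the component of $v_1$ in $G_T$. Suppose the fresh split gives $Y_i\neq\bot$, with slot set $J$ and state $z$. Then $J'\subseteq J$, and $z,z_1$ have the same records on $J'$. By (4) and the inclusion $G_J\subseteq G_{J'}$, we get $Y_i\in\mathrm{comp}(J')$.

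Let $T$ be a uniform $q$-subset of $J_1$, and put $\pi(u)=\Pr[u\in\mathrm{comp}(T)]$. Lemma 7.2 gives $\sum_u\pi(u)\le d$. Hence the set $U=\{u:\pi(u)\ge d^{-2}\}$ has at most $d^3$ elements.

By Hoeffding's inequality, $|J'|\ge2q$ except with probability $e^{-q}$. Given this, a random ordered pair $T_1,T_2$ of disjoint $q$-subsets of $J'$ is a uniform such pair in $J_1$.

For a set of at least $q$ slots, $u$ lies in the component of $v_1$ exactly when $G$ has a path of length less than $d$ from $v_1$ to $u$ whose labels the set avoids. By the girth bound, there is at most one path of such length. Conditioning on $T_1$ avoiding its labels only makes it less likely that $T_2$ avoids them. Therefore
$$\Pr\big[u\in\mathrm{comp}(J')\ \big|\ |J'|\ge2q\big]\le\pi(u)^2 .$$
It follows that
$$\Pr[Y_i\notin U\cup\{\bot\}]\le e^{-q}+\sum_{u\notin U}\pi(u)^2\le\frac2d.$$
Splitting on this event gives
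$$\mathrm{Ent}(Y_i)\le\ln2+\ln(d^3+1)+\tfrac2d\ln|V|\le3\ln d+10.\qquad∎$$

### 7.3 Every Accurate Curator Exposes a Subgroup

Join each state $z$ to $z+\mathbf 1_e$ for each of the three edges $e$ at $v(z)$. This defines a 3-regular graph on states. The move takes the endpoint across $e$ and changes only the $r$ records in the slots $\Lambda(e)$.

Subdivide each move into $2r$ steps: blank these slots one at a time, and then fill them with their new records one at a time. Call the resulting graph $\Gamma$. Each vertex $w$ of $\Gamma$ carries $d$ records, one per slot, of which at most $r$ are blank. Its other records belong to the old state during the first $r$ steps and to the new state afterwards. Let $v(w)$ be the endpoint of that state. Adjacent vertices of $\Gamma$ differ in one record, and their endpoints are equal or adjacent.

For $\mathbf w\in V(\Gamma)^b$, let $X_{\mathbf w}$ be the dataset whose block $i$ holds the records of $w_i$. Call a curator *$a$-accurate* if, for every $\mathbf w$, its answers on a uniform half of $X_{\mathbf w}$ satisfy
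$$\frac1b\sum_{i=1}^b\Pr\big[Y_i\in V\text{ and }\mathrm{dist}_G(Y_i,v(w_i))\le d\big]\ge a .$$

**Lemma 7.4.** *Let $c_0=a/(24r)$ and $b\ge4/c_0^2$. For every $a$-accurate curator, there are a dataset $X_{\mathbf w}$, a subgroup $C$ consisting of $b$ of its records, and a learner such that $\Pr[W_C>c_0/2]\ge c_0/4$.*

The proof uses an isoperimetric inequality.

**Claim 7.5.** *Let $y\in V$, and let $\phi\ge0$ be supported on $\{w:\mathrm{dist}_G(v(w),y)\le2d\}$. Then*
$$\sum_{ww'\in E(\Gamma)}|\phi(w)-\phi(w')|\ge\frac1{4r}\sum_w\phi(w).$$

*Proof.* The ball of radius $2d$ about $y$ induces a tree in $G$. A cycle of $\Gamma$ inside the support would project to a closed non-backtracking walk in this tree. So the support induces a forest.

Consider a component of any subset of the support. Suppose it has $s$ vertices, of which $k$ have degree 3 in $\Gamma$. The number of edges leaving it is $2s+k-2(s-1)=k+2$. Its degree-2 vertices form at most $2k+1$ paths, each with at most $2r-1$ vertices. Hence $s\le k+(2k+1)(2r-1)\le4r(k+2)$.

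Thus every level set $\{\phi>u\}$ has at least $1/(4r)$ outgoing edges per vertex. Integrating over $u>0$ proves the claim. ∎

*Proof of Lemma 7.4.* For a record $x$ of $X$, let $\mathrm{adv}_X(x)$ be the total variation distance between the laws of the report given $x\in X_a$ and given $x\in X_b$. Suppose $X'$ replaces $x$ by $x'$. The report has the same law on the two datasets when the differing record is held out. By the triangle inequality,
$$2\,\mathrm{TV}\big(\mathrm{Law}_X(Y),\mathrm{Law}_{X'}(Y)\big)\le\mathrm{adv}_X(x)+\mathrm{adv}_{X'}(x').\tag{5}$$

Fix a block $i$ and the contents of all other blocks. When $w_i=w$, let $p_w$ be the law of $Y_i$, let $\mathrm{acc}(w)$ be the probability that $Y_i$ is within distance $d$ of $v(w)$, and let $D(w)$ be the largest advantage of a record in block $i$.

For $y\in V$, define
$$\phi_y(w)=p_w(y)\,\chi\big(\mathrm{dist}_G(v(w),y)\big),$$
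where $\chi$ equals $1$ on $[0,d]$, decreases linearly to $0$ at $2d$, and vanishes afterwards. Then $\sum_y\phi_y(w)\ge\mathrm{acc}(w)$. Since $\chi$ is $(1/d)$-Lipschitz, (5) shows that every edge $ww'$ satisfies
$$\sum_y|\phi_y(w)-\phi_y(w')|\le2\,\mathrm{TV}(p_w,p_{w'})+\frac1d\le D(w)+D(w')+\frac1d .$$
Sum over the edges of $\Gamma$, whose degrees are at most 3. By Claim 7.5,
$$3\sum_wD(w)+\frac{3|V(\Gamma)|}{2d}\ge\frac1{4r}\sum_w\mathrm{acc}(w).$$

Now average over the other blocks and over $i$. For uniform $\mathbf w$ and $i$, the largest advantage in block $i$ has expectation at least $a/(12r)-1/(2d)$, which is at least $c_0$ by (3). So there are a dataset $X=X_{\mathbf w}$ and a set $C$, containing one record from each block, with $\sum_{x\in C}\mathrm{adv}_X(x)\ge c_0b$.

For $x\in C$, let the learner set $h(x)\in\{\pm1\}$ by the optimal test for $x\in X_a$. Let $\sigma_x=\pm1$ indicate the true half. Then $\mathbb E[\sigma_xh(x)]=\mathrm{adv}_X(x)$. Write $\bar h_a,\bar h_b$ for the mean predictions on the two halves of $C$. We have
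$$\frac1b\sum_{x\in C}\sigma_xh(x)=\frac{\bar h_a-\bar h_b}2+\frac{\bar h_a+\bar h_b}{2b}\sum_{x\in C}\sigma_x\le\frac{W_C}2+\frac1b\Big|\sum_{x\in C}\sigma_x\Big|.$$
The resulting inequality also holds when one half is empty.

The signs $\sigma_x$ are negatively correlated, so $\mathbb E|\sum_x\sigma_x|\le\sqrt b$. Therefore $\mathbb EW_C\ge2c_0-2/\sqrt b\ge c_0$. Since $W_C\le2$, we get $\Pr[W_C>c_0/2]\ge c_0/4$. ∎

*Proof of Theorem 7.1.* By Lemma 7.3, the whole report has entropy at most $n(3\ln d+10)/d$. This bounds the information term in Lemma 6.2. For a subgroup of size at least $\alpha n$, (3) then gives
$$\Pr[W_C>\alpha]\le\alpha/2+4e^{-\alpha^3n/120},$$
which is at most $\alpha$ for large $n$. This proves item 1.

For item 2, the rule keeps at least $\theta bd/2$ records of $X_{\mathbf w}$. At most $rb$ of them are blank. At most $8qb$ of the others lie in blocks with fewer than $8q$ non-blank kept records. So the number of blocks that receive an answer in $V$ is at least
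$$\Big(\frac\theta2-\frac rd-8\xi\Big)b\ge ab.$$
Each such answer is within distance $d$ of $v(w_i)$. Hence $\mathcal A\circ\mathcal R$ is $a$-accurate, and Lemma 7.4 gives item 2 with $c=c_0/5=\Omega(\theta^2)$. ∎

Together, Theorems 5.1 and 7.1 separate two kinds of aggregate guarantee. An information bound that holds however records are removed can always be extended to every individual. A bound that holds only for uniform splits cannot always be extended. The main question left open is which releases admit an efficiently computable suppression rule achieving the bound $B/t$.
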